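\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{A Sharp Storage--Speed Threshold for Online Service Caching and Routing at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper determines how much extra hardware an edge server needs to match an offline optimum when it must cache whole services, pay for installing them, and queue the requests it accepts. Sublinear regret for this problem was known only for fractional caches. Let the online server have $\kappa$ times the storage and $\sigma$ times the speed of the offline benchmark, and let $\gamma=\E\min\{\mathrm{Poisson}(\kappa),\sigma\}$. If $\gamma>1$, we give a polynomial-time algorithm whose total cost is at most the latency of any offline policy, static or dynamic, plus a logarithmic charge for each cache slot and each installation of that policy. In particular, its static regret does not grow with time. The logarithm is optimal. If $\gamma<1$, then already for an $M/M/1$ server no online algorithm achieves a polylogarithmic charge, whatever its running time. Moreover, no polynomial-time algorithm has average regret vanishing at a polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For example, $51\%$ more of both resources is enough, $50\%$ is not, and no constant factor in one resource alone is enough. The unconditional lower bound is built from a private information retrieval scheme.
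\end{abstract}

\section{Introduction}
\label{section:introduction}

Edge servers shorten the response time of applications such as augmented reality by running them next to the user. Operating such a server involves two decisions. \emph{Service caching} selects the few services to be installed. It is costly to revise and has to be settled before the requests are seen. \emph{Service routing} then splits the observed requests between the local queue and a remote data center.

Fan \textit{et al.}~\cite{fan} model these decisions under arbitrary arrivals and obtain $O(\sqrt T)$ regret over $T$ time slots when services can be cached fractionally. They also round their solution to an integer cache and bound its installation cost, but not its latency. The obstacle is queuing. A random cache sometimes holds none of the services in demand, and sometimes holds more of them than the processor can serve. These two outcomes do not cancel. It has therefore remained open whether an implementable policy can match the offline optimum.

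Other work either leaves out the queue or gives up a constant fraction of the optimum. Paschos \textit{et al.}~\cite{paschos}, Mukhopadhyay and Sinha~\cite{mukho}, and Fan, Hou, and Mai~\cite{fan2} prove regret bounds for linear costs, which rounding preserves. With a queue, the latency saved by a cache is a submodular function. For such functions, Harvey \textit{et al.}~\cite{harvey} and Si Salem \textit{et al.}~\cite{sisalem} recover a $1-1/e$ fraction of the optimum online. Buchbinder \textit{et al.}~\cite{bnw} recover a $1-1/e-\varepsilon$ fraction of a dynamic optimum with a logarithmic overhead in the number of changes. Offline, Poularakis \textit{et al.}~\cite{poularakis} obtain bicriteria guarantees for service placement and routing by exceeding the resource limits. These results do not say what it takes to lose nothing.

In this paper, we answer that question by means of resource augmentation~\cite{roughgarden}. There are $N$ services, of which the offline benchmark may cache $Z$. The online server has $\kappa\ge1$ times its storage and $\sigma\ge1$ times its speed. An installation costs $\beta$, and one service can save at most $B$ units of latency in a time slot. The outcome is decided by the number
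\begin{equation}
\gamma:=\E\min\{\Poi(\kappa),\sigma\},
\label{eq:gamma}
\end{equation}
where $\Poi(a)$ denotes a Poisson variable with mean $a$.
\begin{itemize}
\item If $\gamma>1$, a polynomial-time algorithm with integer caches has regret $O((\beta+B)(Z+P)\log(2N/Z))$ against every offline policy that makes $P$ installations, for every $T$ (Corollary~\ref{cor:main}). The logarithm cannot be removed (Theorem~\ref{thm:log}).
\item If $\gamma<1$, every online algorithm, even with unlimited computation, can be forced to have regret $\beta Z(\log N)^{\omega(1)}$ against a static cache (Theorem~\ref{thm:pir}).
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, static regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ is attainable in polynomial time if and only if $\gamma\ge1$ (Corollary~\ref{cor:main} and Theorem~\ref{thm:np}).
\end{itemize}
Thus an information-theoretic transition and a computational transition occur on the same curve, which is tabulated in Table~\ref{tab:curve}. The setting of~\cite{fan} has $\gamma=1-1/e$, so its fractional guarantee has no efficient integer counterpart. Since $\gamma<\min\{\kappa,\sigma\}$, both resources must be increased. The curve is a worst-case threshold over latency functions, and $M/M/1$ queues already force it.

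\begin{table}[t]
\caption{Speed Needed to Reach $\gamma=1$ (Rounded Up)}
\label{tab:curve}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Storage $\kappa$ & 1.15 & 1.25 & 1.5 & 2 & 3 & 4\\
\hline
Speed $\sigma$ & 1.992 & 1.807 & 1.505 & 1.228 & 1.063 & 1.021\\
\hline
\end{tabular}
\end{table}

Our algorithm takes its gradient from the routing problem of a simulated server with a random cache and a \emph{random speed}. The analysis extends the Poisson clock argument of Calinescu \textit{et al.}~\cite{ccpv}, also used in~\cite{bnw}, by a second clock that changes the speed. Related Poisson constants are known offline for concave coverage~\cite{barman} and for unions of matroids~\cite{chekuri}. The gradient drives a multiplicative update in the style of~\cite{herbster,blum}, and we round with the sampler of~\cite{anari,cesari}.

Our lower bounds below the curve use the partition gadget of Feige~\cite{feige}. To remove the complexity assumption, we combine it with the private information retrieval scheme of Dvir and Gopi~\cite{dvir}. This produces a long sequence of demand patterns, each of which surprises every cache, although one fixed cache suits them all. It also shows that the ratio $1-1/e$ of~\cite{bnw}, known there to be optimal for efficient algorithms, is optimal for all algorithms with polylogarithmic overhead.

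Section~\ref{section:model} sets up the model. Section~\ref{section:algorithm} develops the gradient and the fractional update, and Section~\ref{section:integral} turns them into an integer algorithm. Section~\ref{section:lower} proves the lower bounds. Section~\ref{section:conclusion} closes with open questions.

\section{System Model}
\label{section:model}

\subsection{System Overview}

We use the model of~\cite{fan}. The services are indexed by $[N]=\{1,\dots,N\}$. In time slot $t\in[T]$, service $n$ receives $\lambda_{n,t}\ge0$ requests. The arrival sequence is arbitrary and does not depend on the random choices of the algorithm. The server fixes its cache for slot $t$, then observes the arrivals of that slot, and then routes them.

A forwarded request for service $n$ has latency $d_n\ge0$. If the server accepts a total load $s$, each accepted request has latency $C(s)$. The function $C$ is nonnegative, increasing, convex, and differentiable on $[0,\phi)$, where $\phi\le\infty$. It tends to infinity at $\phi$ and is infinite from there on. An example is the $M/M/1$ queue, $C(s)=1/(\phi-s)$. We assume that a bound $B>0$ with $\lambda_{n,t}d_n\le B$ is known.

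\subsection{Service Caching and Processing}

We identify a set $S\subseteq[N]$ with its indicator vector $1_S$. For $x\in\mathbb{R}_+^N$, define
\[
F_t(x):=\max_{0\le z_n\le\lambda_{n,t}x_n}\ \sum_n z_n\Big(d_n-C\big(\textstyle\sum_m z_m\big)\Big).
\]
With cache $S$ and optimal routing, the latency in slot $t$ is $\sum_n\lambda_{n,t}d_n-F_t(S)$. We call $F_t(S)$ the \emph{savings}. The routing algorithm of~\cite{fan} evaluates $F_t$ in $O(N)$ steps by accepting requests in decreasing order of $d_n$.

Fix constants $\kappa,\sigma\ge1$. The online server caches at most $K:=\lceil\kappa Z\rceil$ services and has latency function $C(s/\sigma)$, as if the load were shared by $\sigma$ copies of the original processor. For any function $F$, write
\[
F^s(x):=sF(x/s)\ \text{ for } s>0,\qquad F^s:=0\ \text{ for } s\le0 .
\]
Rescaling $z$ shows that the savings of the online server are $F_t^\sigma$. One could instead grant it the smaller latency $C(s/\sigma)/\sigma$ of a single faster processor. Our upper bounds would then hold a fortiori, and the proofs of the lower bounds would be unchanged.

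Call $F:\mathbb{R}_+^N\to\mathbb{R}_+$ \emph{admissible} if it is nondecreasing and concave, satisfies $F(x)\le B\|x\|_1$, and has diminishing returns:
\[
F(x+z)-F(x)\ge F(y+z)-F(y)\quad\text{for } x\le y,\ z\ge0.
\]
In that case every $F^s$ is admissible, and concavity gives
\begin{equation}
F^{s+s'}(x+x')\ge F^s(x)+F^{s'}(x')\quad\text{for } s,s'>0.
\label{eq:super}
\end{equation}
Our upper bounds use no other property of the model.

\begin{lemma}
Each $F_t$ is admissible.
\end{lemma}
\begin{IEEEproof}
Let $Q(s)=sC(s)$. Its derivative is nonnegative and nondecreasing, and we set $Q'=\infty$ on $[\phi,\infty)$. Arrange the loads $\lambda_{n,t}x_n$ along a half-line in decreasing order of $d_n$. Let $d_x(s)$ be the forwarding latency at position $s$, or zero beyond the total load. The best routing that accepts load $s$ saves $\int_0^s(d_x-Q')$, and the integrand is nonincreasing. Hence $F_t(x)$ is the area of $\{(s,\theta):Q'(s)<\theta<d_x(s)\}$. Slicing at fixed $\theta$ gives
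\[
F_t(x)=\int_0^\infty\min\Big\{s_\theta,\sum_{n:\,d_n>\theta}\lambda_{n,t}x_n\Big\}\,d\theta,
\]
where $s_\theta$ is the length of $\{s:Q'(s)<\theta\}$. Each integrand is a nondecreasing concave function of a nonnegative linear form, so it is nondecreasing and concave and has diminishing returns. Finally, $F_t(x)\le\sum_n\lambda_{n,t}d_nx_n\le B\|x\|_1$.
\end{IEEEproof}

\subsection{Cost and Problem Formulation}

An online algorithm holds caches $S_1,\dots,S_T$ with $|S_t|\le K$, starting from $S_0=\emptyset$, and pays $\beta\ge0$ per installation. A \emph{benchmark} is any sequence of caches $U_1,\dots,U_T$ with $|U_t|\le Z$, chosen with knowledge of all arrivals and run on the original server. It makes $P:=\sum_t|U_t\setminus U_{t-1}|$ installations, where $U_0=\emptyset$. It is \emph{static} if all $U_t$ are equal, and then $P\le Z$. For $\alpha\in(0,1]$, define
\begin{align*}
\Reg_\alpha:={}&\alpha\sum_{t=1}^TF_t(U_t)\\
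&-\E\sum_{t=1}^T\big(F_t^\sigma(S_t)-\beta|S_t\setminus S_{t-1}|\big).
\end{align*}
We call the last sum the \emph{net savings} of the algorithm. The \emph{regret} is $\Reg_1$. It equals the expected total cost of the algorithm minus the latency cost of the benchmark. The regret in~\cite{fan} is the special case in which $\kappa=\sigma=1$ and the benchmark holds the $Z$ services with the largest $d_n\sum_t\lambda_{n,t}$. We keep $\alpha$ as a parameter because, when $\gamma<1$, our results identify $\gamma$ as the threshold for the fraction of savings that can be recovered.

Let $\psi(a):=\E\min\{\Poi(a),\sigma\}$, so that $\gamma=\psi(\kappa)$. For $f$ of at most linear growth, termwise differentiation gives
\begin{equation}
\tfrac{d}{da}\E f(\Poi(a))=\E\big[f(X+1)-f(X)\big],\quad X\sim\Poi(a).
\label{eq:diff}
\end{equation}
In particular, writing $s^+=\max\{s,0\}$,
\begin{equation}
\psi'(a)=\E\min\{(\sigma-\Poi(a))^+,1\},
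\label{eq:psi}
\end{equation}
so $\psi$ is nondecreasing, concave, and $1$-Lipschitz. For $1\le\sigma\le2$, the condition $\gamma\ge1$ reads
\[
(\sigma-1)(e^\kappa-1-\kappa)\ge1.
\]
On the diagonal $\kappa=\sigma$, equality holds at about $1.502$.

\section{Online Algorithm}
\label{section:algorithm}

This section describes the two stages that maintain a fractional cache $x_t\in[0,1]^N$. The first extracts a gradient from the routing problem, and the second updates $x_t$. Here and in Section~\ref{section:integral} we assume $K\le N$. Otherwise, caching every service has regret at most $\beta K$, since $F_t^\sigma\ge F_t$ by concavity.

\subsection{Routing at a Random Speed}

Extra storage lets us multiply caching probabilities by $\kappa$, except for those that have already reached one. We therefore set such services aside. Given an admissible $F$ and $x\in[0,1]^N$, let
\begin{gather*}
A:=\{n:x_n=1\},\qquad p:=x-1_A,\\
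\tilde F(y):=F(1_A+y_{\bar A})-F(1_A),
\end{gather*}
where $y_{\bar A}$ is $y$ with its coordinates in $A$ set to zero. The function $\tilde F$ is admissible, and monotonicity gives
\begin{equation}
F(U)\le F(A)+\tilde F(U)\quad\text{for all }U\subseteq[N].
\label{eq:split}
\end{equation}
Let $\Poi(p)$ denote a vector of independent Poisson variables with means $p_n$, and put $V:=\E\tilde F^\sigma(\Poi(p))$. Algorithm~\ref{alg:gradient} computes our gradient, where $e_n$ is the $n$-th unit vector.

\begin{algorithm}
\caption{\texttt{PoissonGradient}}
\label{alg:gradient}
\begin{algorithmic}[1]
\REQUIRE $F$, $x$
\STATE Draw $\tau$ uniformly from $[0,1]$.
\STATE Given $\tau$, independently draw $R\sim\Poi(\tau p)$ and $J\sim\Poi((1-\tau)\kappa)$.
\STATE $g_n\leftarrow\tilde F^{\sigma-J}(R+e_n)-\tilde F^{\sigma-J}(R)$ for all $n$.
\ENSURE $g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
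\label{thm:gradient}
The output of Algorithm~\ref{alg:gradient} lies in $[0,B]^N$ and vanishes on $A$. For every $U\subseteq[N]$,
\begin{equation}
V\ge\gamma\tilde F(U)+\E\ip{g}{x-\kappa1_U}.
\label{eq:linear}
\end{equation}
Moreover, if $\xi$ has independent Bernoulli coordinates with means $x_n$, then
\begin{equation}
\E F^\sigma(\xi)\ge F(A)+V.
\label{eq:bernoulli}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first claim holds because $\tilde F^s$ is admissible and does not depend on the coordinates in $A$. It implies $\ip{g}{p}=\ip{g}{x}$.

Write $s=\sigma-J$. For every outcome of the draws,
\begin{align}
\tilde F^s(R)+\ip{g}{1_U}&\ge\tilde F^s(R+1_U)\nonumber\\
&\ge\tilde F^{s-1}(R)+\min\{s^+,1\}\tilde F(U).
\label{eq:step}
\end{align}
The first inequality follows from diminishing returns. For $s>1$, the second is \eqref{eq:super}: one unit of speed serves $U$ and the rest serves $R$. For $0<s\le1$, it holds because $\tilde F^{s-1}=0$ and $s\tilde F((R+1_U)/s)\ge s\tilde F(U)$. For $s\le0$, all terms are zero.

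Let $\E_\tau$ denote expectation given $\tau$, and let $\Phi(\tau)=\E_\tau\tilde F^s(R)$. Then $\Phi(0)=0$ and $\Phi(1)=V$. Applying \eqref{eq:diff} to each coordinate of $R$ and to $J$, and then using \eqref{eq:step} and \eqref{eq:psi}, we get
\begin{align*}
\Phi'(\tau)&=\E_\tau\ip{g}{p}+\kappa\,\E_\tau\big[\tilde F^s(R)-\tilde F^{s-1}(R)\big]\\
&\ge\E_\tau\ip{g}{x-\kappa1_U}+\kappa\,\psi'((1-\tau)\kappa)\,\tilde F(U).
\end{align*}
Integrating over $[0,1]$ proves \eqref{eq:linear}.

For \eqref{eq:bernoulli}, write $\xi=1_A+y$, where $y$ vanishes on $A$. Concavity gives $F^\sigma(A)\ge F(A)$. Since $1_A/\sigma\le1_A$, diminishing returns gives
\begin{align*}
F^\sigma(\xi)-F^\sigma(A)&=\sigma\big[F(\tfrac{1_A+y}{\sigma})-F(\tfrac{1_A}{\sigma})\big]\\
&\ge\sigma\big[F(1_A+\tfrac y\sigma)-F(1_A)\big]=\tilde F^\sigma(y).
\end{align*}
A concave function $f$ satisfies $f(j)\le f(0)+j(f(1)-f(0))$ at all integers $j\ge0$, with equality at $0$ and $1$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot increase $\E f$. Doing so for one coordinate of $y$ at a time shows that $\E\tilde F^\sigma(y)\ge V$.
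\end{IEEEproof}

\subsection{Online Service Caching}

Fix $\varepsilon\in(0,1/2]$, and set
\[
\eta:=\frac{\varepsilon}{B+24\beta},\qquad\delta:=\frac{\varepsilon K}{N}.
\]
We keep weights $w_t\in\mathbb{R}_+^N$, starting from $w_{n,1}=K/N$, and let $x_{n,t}:=\min\{w_{n,t},1\}$. Algorithm~\ref{alg:caching} raises the weights multiplicatively and then shrinks them toward the floor $\delta$.

\begin{algorithm}
\caption{\texttt{WeightUpdate}}
\label{alg:caching}
\begin{algorithmic}[1]
\REQUIRE $w_t$, $g_t$
\STATE $u_t\leftarrow\ip{g_t}{x_t}$
\STATE $\nu_t\leftarrow(1-\varepsilon)K/\big((1-\varepsilon)K+\eta u_t\big)$
\STATE $w_{n,t+1}\leftarrow\delta+\nu_t\big(w_{n,t}(1+\eta g_{n,t})-\delta\big)$ for all $n$
\ENSURE $w_{t+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:weights}
Suppose that each $g_t\in[0,B]^N$ vanishes on $\{n:x_{n,t}=1\}$. Then $\|x_t\|_1\le K$ and $\|x_{t+1}-x_t\|_1\le2\eta u_t$ for all $t$. For every benchmark,
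\begin{equation}
\kappa\sum_t\ip{g_t}{1_{U_t}}\le\frac{\sum_tu_t}{(1-\varepsilon)^2}+\frac{\Pi}{1-\varepsilon},
\label{eq:hedge}
\end{equation}
where $\Pi:=(\kappa P/\eta)\ln(2/\delta)$.
\end{theorem}
\begin{IEEEproof}
The hypothesis gives $u_t=\ip{g_t}{w_t}$. By induction and the choice of $\nu_t$, we have $\sum_nw_{n,t}=K$ and $w_{n,t}\ge\delta$. Since $\nu_t\le1$,
\begin{equation}
\nu_t(1+\eta g_{n,t})\le\frac{w_{n,t+1}}{w_{n,t}}\le1+\eta g_{n,t}.
\label{eq:ratio}
\end{equation}
A weight can grow only while it is below one, so all weights stay below $2$. The total increase of the weights in one step is at most $\eta u_t$, and the total decrease equals it. Truncation at one does not increase distances, so the first two claims follow.

As $\eta g_{n,t}\le\varepsilon$, the left inequality in \eqref{eq:ratio} gives
\[
\ln\frac{w_{n,t+1}}{w_{n,t}}\ge(1-\varepsilon)\eta g_{n,t}-\frac{\eta u_t}{(1-\varepsilon)K}.
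\]
Sum this over all $t$ and $n\in U_t$. The left side telescopes over each maximal interval in which the benchmark holds a service. There are $P$ such intervals, and each contributes at most $\ln(2/\delta)$. Using $|U_t|\le K/\kappa$, we obtain
\[
P\ln\frac2\delta\ge(1-\varepsilon)\eta\sum_t\ip{g_t}{1_{U_t}}-\frac{\eta\sum_tu_t}{(1-\varepsilon)\kappa},
\]
which rearranges to \eqref{eq:hedge}.
\end{IEEEproof}

\section{Randomized Algorithm for Service Caching}
\label{section:integral}

\subsection{Randomized Algorithm}

Because of the queue, the rounding must control correlations as well as marginals. We use the sampler of Anari \textit{et al.}~\cite{anari}, whose analysis was made unconditional by Cesari and Colomboni~\cite[Corollaries 1.4 and 1.5]{cesari}. Using one random seed for all inputs, it maps each $x\in[0,1]^N$ with $\|x\|_1\le K$ to a set $\texttt{Round}(x)$ of at most $K$ services with marginals $x$, and it satisfies
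\begin{equation}
\E\,|\texttt{Round}(x)\,\triangle\,\texttt{Round}(x')|\le12\|x-x'\|_1.
\label{eq:stretch}
\end{equation}

The sampler pads $x$ with $K$ dummy coordinates and draws a $K$-subset from the maximum-entropy law with the padded marginals. This is the law of independent Bernoulli variables conditioned on their sum, so it is negatively associated~\cite{bbl}. Under negative association, the expectation of a submodular function is at least its expectation under independent sampling with the same marginals~\cite{christofides}. Since $F^\sigma$ is submodular on sets, \eqref{eq:bernoulli} yields
\begin{equation}
\E F^\sigma(\texttt{Round}(x))\ge F(A)+V.
\label{eq:round}
\end{equation}
Algorithm~\ref{alg:main} assembles the three components.

\begin{algorithm}
\caption{Poisson Caching and Routing (PCR)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw the seed of \texttt{Round}. Set $w_{n,1}\leftarrow K/N$ for all $n$.
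\FOR{$t=1,2,\dots,T$}
\STATE $x_{n,t}\leftarrow\min\{w_{n,t},1\}$ for all $n$.
\STATE Cache $S_t\leftarrow\texttt{Round}(x_t)$.
\STATE Observe the arrivals and route them optimally.
\STATE $g_t\leftarrow\texttt{PoissonGradient}(F_t,x_t)$.
\STATE $w_{t+1}\leftarrow\texttt{WeightUpdate}(w_t,g_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}
\label{thm:upper}
Let $0<\alpha\le\min\{1,(1-\varepsilon)^3\gamma\}$. For every arrival sequence and every benchmark, PCR satisfies
\[
\Reg_\alpha\le\beta K+\frac{\kappa(B+24\beta)}{\varepsilon}\,P\ln\frac{2N}{\varepsilon K}.
\]
\end{theorem}
\begin{IEEEproof}
Let $A_t$, $\tilde F_t$, and $V_t$ be the quantities that Section~\ref{section:algorithm} associates with $F_t$ and $x_t$. Put $\bar V=\E\sum_tV_t$ and $\bar u=\E\sum_tu_t$. Conditioning on $x_t$ and taking $U=\emptyset$ in \eqref{eq:linear} shows that $\bar u\le\bar V$. Taking $U=U_t$ instead and applying \eqref{eq:hedge} gives
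\begin{align}
\gamma\,\E\sum_t\tilde F_t(U_t)&\le\bar V-\bar u+\frac{\bar u}{(1-\varepsilon)^2}+\frac{\Pi}{1-\varepsilon}\nonumber\\
&\le\frac{\bar V}{(1-\varepsilon)^2}+\frac{\Pi}{1-\varepsilon}.
\label{eq:compare}
\end{align}

The sequence $(x_t)$ is independent of the rounding seed. By \eqref{eq:stretch} and Theorem~\ref{thm:weights}, the expected installation cost is at most $\beta K+24\beta\eta\bar u\le\beta K+\varepsilon\bar V$. By \eqref{eq:round} and \eqref{eq:compare}, the expected net savings are therefore at least
\begin{align*}
&\E\sum_tF_t(A_t)+(1-\varepsilon)\bar V-\beta K\\
&\quad\ge\E\sum_t\big(F_t(A_t)+(1-\varepsilon)^3\gamma\tilde F_t(U_t)\big)-\Pi-\beta K.
\end{align*}
By \eqref{eq:split} and the bound on $\alpha$, each summand is at least $\alpha F_t(U_t)$. Hence $\Reg_\alpha\le\beta K+\Pi$, as claimed.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
If $\gamma>1$, then PCR with a suitable constant $\varepsilon$ has
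\[
\Reg_1=O\big((\beta+B)(Z+P)\log(2N/Z)\big)
\]
for every $T$ and every benchmark. If $\gamma=1$, then PCR with $\varepsilon=1/(2\sqrt T)$ has $\Reg_1=O((\beta+B)Z\sqrt T\log(2NT))$ against every static benchmark. The hidden constants depend only on $\kappa$ and $\sigma$.
\end{corollary}
\begin{IEEEproof}
In the first case, choose $\varepsilon$ with $(1-\varepsilon)^3\gamma\ge1$. In the second, take $\alpha=(1-\varepsilon)^3$ and use $\Reg_1\le\Reg_\alpha+3\varepsilon BZT$.
\end{IEEEproof}

For $\gamma>1$, the algorithm needs to know neither $T$ nor $P$. If also $\beta\ge B$, then apart from the initial $\beta K$ it pays at most the latency cost of any offline policy plus $O(\log(2N/Z))$ times that policy's installation cost.

We next consider the running time. Algorithm~\ref{alg:gradient} solves $O(N)$ routing problems, which takes $O(N^2)$ steps, and Algorithm~\ref{alg:caching} takes $O(N)$ steps. The sampler runs in polynomial time given the parameters of the maximum-entropy law. In time $\mathrm{poly}(N,\log t)$ one can find parameters whose marginals have $\ell_1$ error at most $t^{-2}$~\cite{straszak}. Running the sampler with them is the same as rounding the perturbed marginals exactly. By the analogue of \eqref{eq:stretch} for padded vectors~\cite[Corollary 1.4]{cesari}, this changes $S_t$ in $O(t^{-2})$ services in expectation, and it adds $O(\beta+B)$ to the regret. Thus Corollary~\ref{cor:main} holds for a polynomial-time algorithm.

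\section{Lower Bounds}
\label{section:lower}

In all instances of this section, $d_n=1$ and $\lambda_{n,t}\in\{0,B\}$. We call service $n$ \emph{active} in slot $t$ if $\lambda_{n,t}=B$, and we write $H_t(S)$ for the number of active services in $S$. The arrivals are random. A lower bound on the average regret then implies the same bound for some fixed sequence.

\subsection{The Logarithmic Factor}

A standard elimination argument shows that the first bound of Corollary~\ref{cor:main} has the right order, even for static benchmarks, once $N/Z$ exceeds a constant.

\begin{theorem}
\label{thm:log}
Let $\rho=\lceil8\kappa/\alpha\rceil$. For all $N\ge Z$, $B>0$, and $\beta\ge0$, there is an $M/M/1$ server on which every online algorithm has
\[
\Reg_\alpha\ge\tfrac{\alpha}{8}(\beta+B)Z\lfloor\log_\rho(N/Z)\rfloor
\]
for some arrival sequence and some static benchmark.
\end{theorem}
\begin{IEEEproof}
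Let $q=\lfloor\log_\rho(N/Z)\rfloor$ and $\phi=ZB+2$. Draw sets $I_0\supset\dots\supset I_q$ with $|I_j|=Z\rho^{q-j}$, each uniformly inside the previous one. Phase $j\in[q]$ has $\ell=1+\lfloor\beta/B\rfloor$ slots, in which the active set is $I_j$. The static cache $I_q$ saves at least $ZB/2$ per slot.

The online cache in the first slot of phase $j$ is chosen before $I_j$ is seen. In expectation it contains at most $K/\rho\le\alpha Z/4$ active services. A service installed later in the phase saves at most $(\ell-1)B\le\beta$ during the phase. Each phase thus contributes at least $\alpha\ell BZ/4$ to $\Reg_\alpha$, and $\ell B\ge(\beta+B)/2$.
\end{IEEEproof}

\subsection{From Agreement Tests to Arrivals}

For the rest of the section, assume $\gamma<\alpha\le1$. Choose $\varepsilon$ to be the reciprocal of an integer, small enough that
\[
\Delta:=\alpha(1-\varepsilon)-(1+\varepsilon)(\gamma+3\sigma\varepsilon)>0.
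\]
Take $B=\varepsilon^{-2}$ and the $M/M/1$ server with $\phi=(1+\varepsilon)B$. Then $C(B)=\varepsilon$, and the online server cannot accept a load above $\sigma\phi$. Hence
\begin{align}
F_t(U)&\ge(1-\varepsilon)B\quad\text{if }H_t(U)\ge1,\label{eq:yes}\\
F_t^\sigma(S)&\le B\min\{H_t(S),(1+\varepsilon)\sigma\}.\label{eq:no}
\end{align}
Fix also the constants
\[
k:=1+\lceil(\kappa+1)/\varepsilon\rceil,\qquad L:=\lceil(\kappa k+1)/\varepsilon\rceil.
\]

Both remaining lower bounds use the following version of Feige's gadget~\cite{feige}. Let $\mathcal W$, $\Sigma$, and $\Gamma$ be finite sets. The elements of $[k]\times\mathcal W$ are \emph{variables}, and those of $\Sigma$ are \emph{labels}. A service is a pair $(v,\omega)$ of a variable and a label, and $Z=k|\mathcal W|$. A labeling of all variables is thus a cache of size $Z$.

A \emph{test} consists of variables $v_i\in\{i\}\times\mathcal W$ and maps $\pi_i:\Sigma\to\Gamma$ for $i\in[k]$. A labeling \emph{passes} it if $\pi_i(\text{label of }v_i)$ is the same for all $i$. To turn a test into a time slot, draw an independent uniform coloring $\chi:\Gamma\to[k]$ and activate the services
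\[
\{(v_i,\omega):i\in[k],\ \chi(\pi_i(\omega))=i\}.
\]
A labeling that passes the test contains exactly one active service.

For a cache $S$, let $S_v=\{\omega:(v,\omega)\in S\}$ and $M=\sum_i|S_{v_i}|$. We say that $S$ \emph{collides} on the test if $\pi_i(S_{v_i})$ and $\pi_{i'}(S_{v_{i'}})$ intersect for some $i\ne i'$.

\begin{lemma}
\label{lem:test}
Fix $S$ with $|S|\le K$. Consider a random test in which each $v_i$ is uniform on $\{i\}\times\mathcal W$, and suppose that
\begin{equation}
\Pr[S\text{ collides and }M\le L]\le\varepsilon.
\label{eq:collide}
\end{equation}
Then the number $H$ of active services in $S$ satisfies $\E\min\{H,\sigma\}\le\gamma+3\sigma\varepsilon$.
\end{lemma}
\begin{IEEEproof}
We have $\E M=|S|/|\mathcal W|\le\kappa k+1$. By Markov's inequality and \eqref{eq:collide}, $S$ collides with probability at most $2\varepsilon$.

Condition on a test without a collision. For $y\in\Gamma$, let $n_y$ count the services $(v_i,\omega)\in S$ with $\pi_i(\omega)=y$. These services all have the same index $i$. Hence $H=\sum_yn_y\xi_y$, where the $\xi_y$ are independent Bernoulli variables of mean $1/k$ and $\sum_yn_y=M$.

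Let $\mu=1/(k-1)$. Since $1-e^{-\mu}\ge1/k$, replacing each $\xi_y$ by $X_y\sim\Poi(\mu)$ does not decrease $\E\min\{H,\sigma\}$. Next replace $n_yX_y$ by a sum of $n_y$ independent copies of $X_y$. This sum is an average of $n_y$ copies of $n_yX_y$, so by concavity the expectation again does not decrease. The conditional expectation is therefore at most $\psi(\mu M)$. Removing the conditioning,
\[
\E\min\{H,\sigma\}\le\psi(\mu\,\E M)+2\sigma\varepsilon\le\psi(\kappa+\varepsilon)+2\sigma\varepsilon,
\]
and $\psi(\kappa+\varepsilon)\le\gamma+\varepsilon$.
\end{IEEEproof}

\subsection{Algorithms with Unlimited Computation}

We now construct many rounds of tests that one labeling passes, although each round is independent of all earlier ones. The labels are the servers' answers in a private information retrieval scheme, and round $j$ retrieves the $j$-th entries of random databases. Privacy is what makes each round involve every variable while revealing only those entries.

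\begin{theorem}
\label{thm:pir}
Let $\gamma<\alpha\le1$, and take the server above. There are $c>0$ and pairs $(N,Z)$ with $N$ arbitrarily large such that the following holds. For every $\beta\ge B$, every randomized online algorithm has
\[
\Reg_\alpha\ge\beta Z\exp\Big(c\,\frac{(\ln\ln N)^2}{\ln\ln\ln N}\Big)
\]
for some arrival sequence and some static benchmark.
\end{theorem}
\begin{IEEEproof}
We use Grolmusz's matching vectors~\cite{grolmusz}, in the form stated in~\cite{dvir}. There is $c_0>0$ such that, for arbitrarily large $h$, there are vectors $a_1,b_1,\dots,a_m,b_m\in\mathbb Z_6^h$ with $m\ge\exp(c_0(\ln h)^2/\ln\ln h)$ and
\[
\ip{a_j}{b_j}=0,\qquad\ip{a_l}{b_j}\in\{1,3,4\}\ \text{ for }l\ne j.
\]

\emph{Retrieval identity.} Let $\Gamma=\mathbb F_3^r$, where $r$ is a constant with $3^r\ge L^2/\varepsilon$. For a database $D\in\Gamma^m$ and $z\in\mathbb Z_6^h$, define the affine map $f_{D,z}:\mathbb F_3^h\to\Gamma$ by
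\[
f_{D,z}(y)=\sum_{l=1}^m(-1)^{\ip{a_l}{z}}\big(1-\ip{a_l}{y}\big)D_l.
\]
Elements of $\mathbb Z_6$ are reduced modulo $2$ in exponents and modulo $3$ when used over $\mathbb F_3$. In $\mathbb F_3$, the product $(1+(-1)^s)(1-s)$ equals $-1$ for $s=0$ and vanishes for $s\in\{1,3,4\}$. Applying this with $s=\ip{a_l}{b_j}$ gives
\begin{equation}
f_{D,z}(b_j)=-f_{D,z+b_j}(b_j)-(-1)^{\ip{a_j}{z}}D_j.
\label{eq:pir}
\end{equation}
This is a form of the decoding rule of~\cite{dvir}.

\emph{Instance.} Let $\mathcal W=(\mathbb Z_6^h)^k$, and let $\Sigma$ be the set of $k$-tuples of affine maps from $\mathbb F_3^h$ to $\Gamma$. Then $N=k\,6^{hk}\,3^{rk(h+1)}$, so $h=\Theta(\log N)$. Draw independent uniform databases $D^1,\dots,D^k$. The benchmark $U$ gives the variable $(i,(z_1,\dots,z_k))$ the label $(f_{D^1,z_1},\dots,f_{D^k,z_k})$.

There are $m$ phases. Phase $j$ has one test for each $\mathbf z=(z_1,\dots,z_k)\in\mathcal W$, given by
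\begin{gather*}
v_i=\big(i,(z_1,\dots,z_{i-1},z_i+b_j,z_{i+1},\dots,z_k)\big),\\
\pi_i(f_1,\dots,f_k)=\sum_{i'\ne i}f_{i'}(b_j)-f_i(b_j)-(-1)^{\ip{a_j}{z_i}}D^i_j.
\end{gather*}
Each test is turned into a slot with its own coloring, and that slot is repeated $\ell=\lfloor\beta/B\rfloor$ times. Every variable occurs in exactly one test of the phase, so every service is active in at most $\ell$ slots of the phase.

By \eqref{eq:pir}, $\pi_i$ maps the label of $v_i$ in $U$ to $\sum_{i'=1}^kf_{D^{i'},z_{i'}}(b_j)$, which does not depend on $i$. Thus $U$ passes every test, and by \eqref{eq:yes} it saves at least $(1-\varepsilon)B$ in every slot.

\emph{Online savings.} Let $S$ be the online cache in the first slot of phase $j$. Earlier arrivals depend only on earlier colorings and on database entries with index below $j$. Conditioned on $S$, the entries $D_j^1,\dots,D_j^k$ are therefore still independent and uniform. For any fixed $\mathbf z$, indices $i\ne i'$, and labels $\omega,\omega'$, it follows that $\pi_i(\omega)=\pi_{i'}(\omega')$ has probability $3^{-r}$. The number $M$ does not depend on these entries. When $M\le L$, a union bound shows that $S$ collides with probability at most $L^23^{-r}\le\varepsilon$. So Lemma~\ref{lem:test} applies to the test of a uniform $\mathbf z$, and
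\begin{equation}
\E\min\{H_t(S),\sigma\}\le\gamma+3\sigma\varepsilon
\label{eq:stale}
\end{equation}
for a uniformly random slot $t$ of the phase.

By \eqref{eq:no}, every slot $t$ of the phase satisfies
\[
F_t^\sigma(S_t)\le(1+\varepsilon)B\min\{H_t(S),\sigma\}+B\,H_t(S_t\setminus S).
\]
Over the whole phase, one service contributes at most $\ell B\le\beta$ to the last term, and it contributes only if it is installed during the phase. The installation cost therefore cancels that term. By \eqref{eq:stale}, the expected net savings average at most $(1+\varepsilon)(\gamma+3\sigma\varepsilon)B$ per slot.

There are $m\ell Z/k$ slots, and $\ell B\ge\beta/2$. Hence the average value of $\Reg_\alpha$ is at least $\Delta\beta Zm/(2k)$. The bounds on $m$ and $h$ complete the proof.
\end{IEEEproof}

The construction also applies to the problem of chasing submodular objectives~\cite{bnw}. There, an algorithm sees a monotone submodular function $G_j$ on $[N]$ and an attainable target value. It must then output a set $S_j$ of size at most $Z$ such that $\E G_j(S_j)$ is at least $\alpha$ times the target. Its \emph{competitive recourse} is the ratio of $\sum_j\E|S_j\triangle S_{j-1}|$ to the least movement needed offline to meet every target in full. For $\alpha<1-1/e$, the ratio $O(\log N)$ is attainable~\cite[Theorem~1.1]{bnw}.

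\begin{corollary}
For every constant $\alpha\in(1-1/e,1]$, no algorithm for chasing submodular objectives has polylogarithmic competitive recourse, even with unlimited computation and explicitly given coverage functions.
\end{corollary}
\begin{IEEEproof}
Take $\kappa=\sigma=1$. Let $G_j(S)$ count the tests of phase $j$ in which $S$ has an active service, and let the target be $Z/k$. The set $U$ meets all targets with total movement $Z$. Since $S_{j-1}$ is chosen before phase $j$ is revealed, \eqref{eq:stale} gives $\E G_j(S_{j-1})\le(\gamma+3\varepsilon)Z/k$. Adding a service raises $G_j$ by at most one, so $\E|S_j\setminus S_{j-1}|\ge\Delta Z/k$. The competitive recourse is thus at least $\Delta m/k$.
\end{IEEEproof}

\subsection{Polynomial-Time Algorithms}

For efficient algorithms, the loss below the curve persists over every polynomial horizon.

\begin{theorem}
\label{thm:np}
Let $\gamma<\alpha\le1$, take the same server, and fix $\beta\ge0$ and $c>0$. Suppose that an online algorithm runs in time $\mathrm{poly}(N,T)$ and guarantees $\Reg_\alpha\le\mathrm{poly}(N)\,T^{1-c}$ against every static benchmark. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
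\end{theorem}
\begin{IEEEproof}
A label cover instance is a bipartite graph whose left vertices $\mathcal W$ have equal degrees, with a map $\pi_e:\Sigma\to\Gamma$ on each edge. Labels $\omega\in\Sigma$ and $y\in\Gamma$ at the left and right ends of $e$ satisfy $e$ if $\pi_e(\omega)=y$. For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\zeta$ fraction can be~\cite{raz,feige}. Take $\zeta=\varepsilon/(kL)^2$.

To sample a test, pick the right end of a uniform edge, and then pick $k$ independent uniform edges $e_1,\dots,e_k$ at that vertex. Set $v_i=(i,\text{left end of }e_i)$ and $\pi_i=\pi_{e_i}$. Each $e_i$ is a uniform edge, so each $v_i$ is uniform on $\{i\}\times\mathcal W$. Run the algorithm on $T$ independent slots generated in this way, and compute
\[
\Xi=\frac{1+\varepsilon}{T}\sum_{t=1}^T\min\{H_t(S_t),\sigma\}\in[0,2\sigma].
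\]

Suppose that all edges can be satisfied. Then $k$ copies of the left labeling form a cache $U$ that passes every test. By \eqref{eq:yes}, \eqref{eq:no}, and the regret guarantee, $\E\Xi\ge\alpha(1-\varepsilon)-\mathrm{poly}(N)T^{-c}$.

Suppose instead that at most a $\zeta$ fraction can be satisfied. Fix a cache $S$ and indices $i\ne i'$. Let $q$ be the probability that $S_{v_i}$ and $S_{v_{i'}}$ both have size at most $L$ and have intersecting images. Label each left vertex $w$ by a uniform element of $S_{(i,w)}$. At each right vertex, pick a uniform incident edge $e$, with left end $w'$, and use the image under $\pi_e$ of a uniform element of $S_{(i',w')}$. When a list is empty, use any label. This labeling satisfies at least a $q/L^2$ fraction of the edges in expectation, so $q\le L^2\zeta$. A union bound over $i,i'$ proves \eqref{eq:collide} for every $S$. Since $S_t$ is independent of the arrivals in slot $t$, Lemma~\ref{lem:test} gives $\E\Xi\le(1+\varepsilon)(\gamma+3\sigma\varepsilon)$.

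For a large enough $T=\mathrm{poly}(N)$, the two bounds differ by at least $\Delta/2$. Averaging $\Xi$ over a constant number of independent runs then distinguishes the two cases with probability at least $2/3$.
\end{IEEEproof}

Theorem~\ref{thm:np} remains true for the popularity-ranked benchmark of~\cite{fan}. In the reduction, each service is active with probability $1/Z$. For $T\ge N$, Hoeffding's inequality shows that with probability $1-o(1)$ all activity counts differ by less than $T^{2/3}$. Announce a horizon of $T+\lceil T^{2/3}\rceil$, and in the satisfiable case consider the continuation whose active set is $U$. This makes $U$ the popularity-ranked cache and adds only $O(T^{2/3})$ to the online savings. The lower bound on $\E\Xi$ changes by $o(1)$, and the continuation never has to be simulated.

\section{Conclusion}
\label{section:conclusion}

This paper locates the threshold for online service caching and routing with integer caches at $\E\min\{\Poi(\kappa),\sigma\}=1$. Above this curve, an efficient algorithm matches the latency of every offline policy up to an optimal logarithmic charge per installation. Below it, a polylogarithmic charge is impossible, and regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ is computationally hard. Three questions remain open. A particular latency function may need less augmentation than the worst case, and we have not computed its individual threshold. We do not know the best regret exactly on the curve. Finally, the true charge below the curve for algorithms with unlimited computation may be much larger than the bound of Theorem~\ref{thm:pir}.

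\begin{thebibliography}{99}

\bibitem{fan} S. Fan, I-H. Hou, V. S. Mai, and L. Benmohamed, ``Online service caching and routing at the edge with unknown arrivals,'' arXiv:2107.10446, 2021.

\bibitem{paschos} G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, ``Learning to cache with no regrets,'' in \emph{Proc. IEEE INFOCOM}, 2019.

\bibitem{mukho} S. Mukhopadhyay and A. Sinha, ``Online caching with optimal switching regret,'' arXiv:2101.07043, 2021.

\bibitem{fan2} S. Fan, I-H. Hou, and V. S. Mai, ``Dynamic regret of randomized online service caching in edge computing,'' arXiv:2301.04128, 2023.

\bibitem{harvey} N. Harvey, C. Liaw, and T. Soma, ``Improved algorithms for online submodular maximization via first-order regret bounds,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{sisalem} T. Si Salem, G. \"Ozcan, I. Nikolaou, E. Terzi, and S. Ioannidis, ``Online submodular maximization via online convex optimization,'' arXiv:2309.04339, 2023.

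\bibitem{bnw} N. Buchbinder, J. Naor, and D. Wajc, ``Chasing submodular objectives, and submodular maximization via cutting planes,'' arXiv:2511.13605, 2025.

\bibitem{poularakis} K. Poularakis, J. Llorca, A. Tulino, I. Taylor, and L. Tassiulas, ``Joint service placement and request routing in multi-cell mobile edge computing networks,'' in \emph{Proc. IEEE INFOCOM}, 2019.

\bibitem{roughgarden} T. Roughgarden, ``Resource augmentation,'' arXiv:2007.13234, 2020.

\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a submodular set function subject to a matroid constraint,'' in \emph{Proc. IPCO}, 2007.

\bibitem{barman} S. Barman, O. Fawzi, and P. Ferm\'e, ``Tight approximation guarantees for concave coverage problems,'' arXiv:2010.00970, 2020.

\bibitem{chekuri} C. Chekuri, J. Song, and W. Zhang, ``Contention resolution for the $\ell$-fold union of a matroid via the correlation gap,'' in \emph{Proc. SOSA}, 2024.

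\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.

\bibitem{blum} A. Blum and C. Burch, ``On-line learning and the metrical task system problem,'' \emph{Machine Learning}, vol.~39, 2000.

\bibitem{anari} N. Anari, A. Haqi, and E. Ma, ``On rounding on the hypersimplex,'' arXiv:2606.00996, 2026.

\bibitem{cesari} T. Cesari and R. Colomboni, ``Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex,'' arXiv:2607.13990, 2026.

\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, no.~4, 1998.

\bibitem{dvir} Z. Dvir and S. Gopi, ``2-server PIR with subpolynomial communication,'' \emph{J. ACM}, vol.~63, no.~4, 2016.

\bibitem{bbl} J. Borcea, P. Br\"and\'en, and T. M. Liggett, ``Negative dependence and the geometry of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~2, 2009.

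\bibitem{christofides} T. C. Christofides and E. Vaggelatou, ``A connection between supermodular ordering and positive/negative association,'' \emph{J. Multivariate Anal.}, vol.~88, 2004.

\bibitem{straszak} D. Straszak and N. K. Vishnoi, ``Maximum entropy distributions: Bit complexity and stability,'' in \emph{Proc. COLT}, 2019.

\bibitem{grolmusz} V. Grolmusz, ``Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs,'' \emph{Combinatorica}, vol.~20, no.~1, 2000.

\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, 1998.

\end{thebibliography}

\end{document}
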